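# A Generic-case Complexity Analysis for the Riemannian Non-monotone Gradient Method

Claude

*Autonomous unpublished manuscript*

We study the Riemannian steepest descent method that relaxes the Armijo condition by a term $\nu_k$ and enlarges its trial step after every iteration. Consider a compact manifold, with steps confined to balls on which the retraction is injective. We prove that, for an open and dense set of $C^2$ costs and any sequence $\nu_k$ decreasing to zero, every run that does not land exactly on a critical point has squared gradient norm at least a constant times $\nu_k$ at every iteration. For $\nu_k=V(k+1)^{-a}$, such a run needs $\Theta(\varepsilon^{-2/a})$ iterations to reach an $\varepsilon$-stationary point. When $a<1$ this is the known worst-case bound, which is therefore attained on generic problems. Without the enlargement, $\mathcal O(\log(1/\varepsilon))$ iterations suffice on the same costs. For analytic manifolds and retractions and almost all initial data, the lower bound extends to runs converging to isolated degenerate critical points with non-zero Hessian. It can fail when the Hessian vanishes.

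Keywords: Riemannian optimization; Non-monotone line search; Lower complexity bounds; Generic complexity.

## 1. Introduction

We consider the problem

$$\min_{x\in M}F(x), \tag{1.1}$$

where $M$ is a finite-dimensional Riemannian manifold and $F$ is of class $C^2$. Given iterates $x_k$, we write $g_k=\nabla_MF(x_k)$ and

$$K(\varepsilon)=\min\{k:\|g_k\|\le\varepsilon\}.$$

Grapiglia and Sachs [1, 2] analyzed Euclidean line searches that add a term $\nu_k\ge0$ to the Armijo test and begin each search with an enlargement of the previous step. Oviedo [3] extended their analysis to manifolds, following the monotone theory of [4]. He obtained $K(\varepsilon)=\mathcal O(\varepsilon^{-2})$ for summable terms and $\mathcal O(\varepsilon^{-4})$ for $\nu_k=V/k$. For terms bounded by $V(k+1)^{-a}$, the Euclidean estimates of Aminifard and Grapiglia [5] give $\mathcal O(\varepsilon^{-2/a})$ if $a<1$ and $\mathcal O(\varepsilon^{-2}\log(1/\varepsilon))$ if $a=1$. These two bounds also follow on manifolds from inequality (3.17) of [3].

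Lower bounds in non-convex optimization usually come from specially constructed functions [6, 7]. They say little about a given problem, and on strongly convex costs the classical non-monotone methods converge linearly under standard parameter choices [8, 9]. The work closest to ours in its mechanism is that of Galli et al. [10]. They show that non-monotone searches which seek large steps operate at the edge of stability observed in [11], and they bound the step-sizes from below. We instead bound the gradients from below. This has to be done at every iteration, since one lucky iterate determines $K(\varepsilon)$.

We study the algorithm of [3] with steepest descent directions and obtain the following results.

- Let $M$ be compact, let the retraction be injective on the admissible steps, which have bounded length, and let $\nu_k=V(k+1)^{-a}$ with $a>0$. For an open and dense set of costs, every infinite run has $K(\varepsilon)=\Theta(\varepsilon^{-2/a})$. Removing the enlargement of the step reduces this to $\mathcal O(\log(1/\varepsilon))$ (Corollary 3).
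- The underlying inequality has an explicit constant (Theorem 1). It allows saddle points and manifolds of critical points, provided the steps tend to zero and the limiting Hessians have finitely many eigenvalues, none the reciprocal of a possible step-size. In the analytic setting it also holds, for almost all initial data, at degenerate limit points with non-zero Hessian (Theorem 2).
- Under the same conditions, a run of the Zhang–Hager rule with equal weights that converges to a non-degenerate minimizer needs $\Omega(\varepsilon^{-2-\gamma})$ iterations for some $\gamma>0$ (Corollary 1).

The idea is the following. A step of moderate size is rejected only when $\|g_k\|^2$ is at least of order $\nu_k$. Between two rejections the step-sizes climb a geometric grid, so each contracting step-size is used at most once. All the contractions together then reduce the gradient by only a bounded factor.

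Section 2 states the algorithm. Section 3 proves the lower bounds for runs with vanishing steps. Section 4 makes them global, gives matching upper bounds, and presents examples on the role of the hypotheses. Section 5 concludes.

## 2. Non-monotone line-search algorithm

Fix $\varphi\in(0,\infty]$ and a smooth retraction $R$ defined on an open subset of $TM$ that contains all vectors of norm at most $\varphi$. The method below is Algorithm 1 of [3] with $d_k=-g_k$ and $\varphi_k=\varphi$.

**Algorithm 1** Riemannian non-monotone gradient method

**Require:** $x_0\in M$, $\alpha_0>0$, $\delta,c_1\in(0,1)$, $k:=0$.

1. Stop if $g_k=0$.
2. Choose $\nu_k\ge0$.
3. Let $l_k\ge0$ be the least integer for which $t=\alpha_k\delta^{l_k}$ satisfies $t\|g_k\|\le\varphi$ and
$$F(R_{x_k}(-tg_k))\le F(x_k)+\nu_k-c_1t\|g_k\|^2. \tag{2.1}$$
4. Set $\tau_k=\alpha_k\delta^{l_k}$, $x_{k+1}=R_{x_k}(-\tau_kg_k)$ and $\alpha_{k+1}=\tau_k/\delta$. Increase $k$ and return to Step 1.

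The step-sizes satisfy

$$\tau_k\in\mathcal G:=\{\alpha_0\delta^i:i\in\mathbb Z\},\qquad \tau_k=\tau_{k-1}\delta^{l_k-1}. \tag{2.2}$$

We call a run *bounded* if it stays in a compact subset of $M$. On such a set, Taylor's theorem gives $\tilde\alpha>0$ such that every $t\le\tilde\alpha$ passes Step 3, as in [3, Lemma 1]. Hence a bounded run satisfies

$$\tau_k\ge\underline\tau:=\min\{\alpha_0,\delta\tilde\alpha\},\qquad F(x_{k+1})\le F(x_k)+\nu_k-\kappa\|g_k\|^2, \tag{2.3}$$

where $\kappa=c_1\underline\tau$. Constants hidden in $\mathcal O$, $\Omega$ and $\Theta$ may depend on the run.

Let $Z$ be the set of critical points of $F$. A point $p\in Z$ with Hessian $H$ is *Morse–Bott* if $Z$ is a $C^1$ submanifold near $p$ and $T_pZ=\ker H$. This includes every non-degenerate critical point. In normal coordinates at such a point, take $y\notin Z$ and let $v$ be the vector from a nearest point of $Z$ to $y$. Since $v$ is normal to $Z$, as $y\to p$ we have

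$$\operatorname{dist}(v,\operatorname{range}H)=o(|v|),\quad \nabla_MF(y)=Hv+o(|v|),\quad F(y)-F(p)=\tfrac12\langle Hv,v\rangle+o(|v|^2). \tag{2.4}$$

## 3. Complexity analysis

In this section the terms $\nu_k\ge0$ are arbitrary and may depend on the iterates. We use the following assumptions on a run.

- **B1**: [Vanishing steps]. The run is infinite and bounded, and $\tau_k\|g_k\|\to0$.
- **B2**: [Finite limit spectrum]. A finite non-empty set $\Lambda\subset\mathbb R\setminus\{0\}$ contains all non-zero eigenvalues of $\operatorname{Hess}F$ at the accumulation points of the run.
- **B3**: [Non-resonance]. $1/\lambda\notin\mathcal G$ for all $\lambda\in\Lambda$.

Under **B1** we have $g_k\to0$ and $\operatorname{dist}(x_k,x_{k+1})\to0$, so the accumulation points form a compact connected subset of $Z$. Every convergent run satisfies **B2**. For a given $\Lambda$, assumption **B3** excludes countably many values of $\alpha_0$. Define

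$$\mu=\min_{\lambda\in\Lambda}|\lambda|,\qquad L=\max_{\lambda\in\Lambda}|\lambda|,\qquad P=\min_{\lambda\in\Lambda}\ \prod_{t\in\mathcal G}\min\{1,|1-t\lambda|\}.$$

The factors with $t\ge2/\mu$ equal one, and the remaining elements of $\mathcal G$ have a finite sum. Thus $0<P\le1$ under **B3**.

Put $H_k=\operatorname{Hess}F(x_k)$. Under **B1–B2**, the eigenvalues of $H_k$ approach $\Lambda\cup\{0\}$. For each $\lambda$ in this set, fix a continuous function $\chi_\lambda$ equal to one near $\lambda$ and to zero near the other elements. For large $k$, the operators $\Pi_k^\lambda=\chi_\lambda(H_k)$ are mutually orthogonal projectors whose sum is the identity. Set

$$u_k^\lambda=\|\Pi_k^\lambda g_k\|,\qquad w_k=\Big(\sum_{\lambda\in\Lambda}\frac{(u_k^\lambda)^2}{2|\lambda|}\Big)^{1/2}.$$

Then

$$\sqrt{2\mu}\,w_k\le\|g_k\|\le u_k^0+\sqrt{2L}\,w_k. \tag{3.1}$$

The first lemma describes an accepted step and a rejected one.

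**Lemma 1.** *Suppose that **B1–B2** hold. Then, for $\lambda\in\Lambda\cup\{0\}$,*

$$u_{k+1}^\lambda=|1-\tau_k\lambda|\,u_k^\lambda+o(\tau_k\|g_k\|). \tag{3.2}$$

*Moreover, for large $k$ with $l_k\ge1$,*

$$\nu_k+\frac{1-c_1}{\delta}\tau_k\|g_k\|^2\le\frac{\tau_k^2}{2\delta^2}\Big(\sum_{\lambda\in\Lambda}|\lambda|(u_k^\lambda)^2+o(\|g_k\|^2)\Big). \tag{3.3}$$

*Proof.* Identify the tangent spaces along the curve $s\mapsto R_{x_k}(-s\tau_kg_k)$, $s\in[0,1]$, by parallel transport. By **B1**, its velocity is $-\tau_kg_k+o(\tau_k\|g_k\|)$ and the Hessian along it is $H_k+o(1)$, uniformly in $s$. Integration gives

$$g_{k+1}=(I-\tau_kH_k)g_k+o(\tau_k\|g_k\|).$$

In particular $\|g_{k+1}\|=\mathcal O(\tau_k\|g_k\|)$, because $\tau_k\ge\underline\tau$. Since $H_{k+1}=H_k+o(1)$, we have $\Pi_{k+1}^\lambda=\Pi_k^\lambda+o(1)$. Together with $\Pi_k^\lambda H_k=\lambda\Pi_k^\lambda+o(1)$, this proves (3.2).

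If $l_k\ge1$, the trial $t=\tau_k/\delta$ was rejected. For large $k$ it satisfies $t\|g_k\|\le\varphi$, so it violates (2.1). The Hessian of $F\circ R_{x_k}$ at the origin is $H_k+\mathcal O(\|g_k\|)$. Therefore

$$F(R_{x_k}(-tg_k))=F(x_k)-t\|g_k\|^2+\tfrac12t^2\big(\langle H_kg_k,g_k\rangle+o(\|g_k\|^2)\big),$$

and (3.3) follows. □

The next lemma shows that large steps increase $w_k$, unless the gradient lies almost in the kernel of the limiting Hessian.

**Lemma 2.** *Suppose that **B1–B2** hold, and fix $A\ge4\sqrt{2L}$. For all large $k$, if $\tau_k\ge4/\mu$ and $\|g_k\|\le Aw_k$, then*

$$w_{k+1}\ge2w_k\quad\text{and}\quad\|g_{k+1}\|\le Aw_{k+1}.$$

*Proof.* For $\lambda\in\Lambda$ we have $|1-\tau_k\lambda|\ge\frac34\mu\tau_k$. Hence (3.2) gives

$$w_{k+1}\ge\big(\tfrac34\mu-o(1)\big)\tau_kw_k\ge\tfrac12\mu\tau_kw_k\ge2w_k.$$

It also gives $u_{k+1}^0\le Aw_k+o(\tau_kw_k)\le(\frac12A+o(1))w_{k+1}$. By (3.1), $\|g_{k+1}\|\le(\frac34A+o(1))w_{k+1}$. □

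We now prove the basic lower bound. The step-sizes are not assumed to be bounded.

**Theorem 1.** *Suppose that **B1–B3** hold and that $\liminf_k\tau_k<\infty$. Then there are indices $j(k)<k$, defined for large $k$ and tending to infinity, such that*

$$w_k^2\ge(P^2-o(1))\max\Big\{w_{j(k)}^2,\ \frac{\delta^2}{4}\nu_{j(k)}\Big\}. \tag{3.4}$$

*In particular, if $\{\nu_k\}$ is positive and non-increasing, then*

$$\liminf_{k\to\infty}\frac{\|g_k\|^2}{\nu_k}\ge\frac{\mu\,\delta^2P^2}{2}. \tag{3.5}$$

*Proof.* Fix $T>\max\{4/\mu,\liminf_k\tau_k\}$ and let $m$ be the number of elements of $\mathcal G\cap[\underline\tau,T)$. Call an index $j$ an *anchor* if $l_j\ge1$ and $\tau_j<T$.

If $i\ge1$ is not an anchor and $\tau_i<T$, then $l_i=0$, so $\tau_{i-1}=\delta\tau_i<T$. This has two consequences. First, going backwards from any large index $i$ with $\tau_i<T$, we meet an anchor within $m$ steps, so there are infinitely many anchors. Second, for consecutive anchors $j<j'$ there is an index $b$ with $j<b\le\min\{j',j+m\}$ such that

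$$\tau_i=\tau_j\delta^{\,j-i}<T\quad(j\le i<b),\qquad \tau_i\ge T\quad(b\le i<j').$$

We prove (3.4) for $j<k\le j'$, with $j(k)=j$. All the asymptotic estimates below refer to $j\to\infty$.

Since $\tau_j<T$, half of the second term on the left of (3.3) absorbs the error term. Thus

$$\nu_j+\frac{1-c_1}{2\delta}\tau_j\|g_j\|^2\le\frac{\tau_j^2}{2\delta^2}\sum_{\lambda\in\Lambda}|\lambda|(u_j^\lambda)^2\le\frac{\tau_j^2L^2}{\delta^2}w_j^2. \tag{3.6}$$

In particular $\|g_j\|=\mathcal O(w_j)$.

Let $j<k\le b$. Applying (3.2) at most $m$ times, with step-sizes below $T$, we get $\|g_k\|=\mathcal O(w_j)$ and

$$u_k^\lambda=u_j^\lambda\prod_{i=j}^{k-1}|1-\tau_i\lambda|+o(w_j).$$

The step-sizes in this product are distinct elements of $\mathcal G$. Writing each factor $s$ as $\min\{1,s\}\max\{1,s\}$, we obtain, for $\lambda\in\Lambda$,

$$\prod_{i=j}^{k-1}|1-\tau_i\lambda|\ge P\max\{1,|1-\tau_j\lambda|\}\ge P\max\{1,\tau_j|\lambda|/2\}.$$

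Combining this with (3.6) yields

$$w_k\ge P\max\Big\{w_j,\Big(\frac{\tau_j^2}{8}\sum_{\lambda\in\Lambda}|\lambda|(u_j^\lambda)^2\Big)^{1/2}\Big\}-o(w_j)\ge(P-o(1))\max\Big\{w_j,\frac\delta2\sqrt{\nu_j}\Big\}.$$

This is (3.4) for $j<k\le b$.

As $P>0$, it also follows that $\|g_b\|\le Aw_b$ for a constant $A\ge4\sqrt{2L}$ independent of $j$. Applying Lemma 2 to $i=b,\dots,j'-1$ gives $w_k\ge w_b$ for $b\le k\le j'$. This completes the proof of (3.4). Finally, (3.5) follows from (3.1) and $\nu_{j(k)}\ge\nu_k$. □

It remains to exclude $\tau_k\to\infty$. At Morse–Bott points this can be done for every run.

**Lemma 3.** *Suppose that **B1–B2** hold and that all accumulation points are Morse–Bott. Then $F(x_k)$ has a limit $F_*$, and*

$$u_k^0=o(\|g_k\|),\qquad|F(x_k)-F_*|\le(1+o(1))w_k^2,\qquad\liminf_k\tau_k<\infty.$$

*If the accumulation points are local minimizers, then $F(x_k)-F_*=(1+o(1))w_k^2$.*

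*Proof.* The function $F$ is locally constant on the connected set of accumulation points, so $F_*$ exists. It suffices to check the asymptotic estimates along subsequences converging to a point $p$. Let $H$ be the Hessian at $p$ and $v_k$ the vector associated with $x_k$ in (2.4). Then $\|g_k\|$ and $w_k$ are both of order $|v_k|$, while

$$u_k^0=o(|v_k|),\qquad w_k^2=\tfrac12\langle|H|v_k,v_k\rangle+o(|v_k|^2).$$

The estimates on $u_k^0$ and $F(x_k)-F_*$ follow from (2.4).

By (3.1), $0<\|g_k\|\le4\sqrt{2L}\,w_k$ for large $k$. If $\tau_k\to\infty$, Lemma 2 would give $w_k\to\infty$, contradicting $g_k\to0$. □

At degenerate points we exclude $\tau_k\to\infty$ for almost every starting point. The first step of the proof, and its use to pull back null sets, are taken from Musat and Boumal [12]. Their step-sizes are eventually constant. Ours need not be, so we compare the number of possible step sequences with the expansion that they produce.

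**Theorem 2.** *Let $M$ and $R$ be real analytic, with $F$ of class $C^2$. For almost every $\alpha_0>0$ there is a null set $\mathcal N\subset M$, independent of the terms $\nu_k$, such that every run with $x_0\notin\mathcal N$ has the following properties.*

*(a) It does not stop at a point with non-zero Hessian.*

*(b) If it satisfies **B1** and converges to a point with non-zero Hessian, then $\liminf_k\tau_k<\infty$.*

*Proof.* Write $g=\nabla_MF$ and $G_t(x)=R_x(-tg(x))$ for $t\|g(x)\|\le\varphi$. For fixed $x$, the Jacobian determinant of $G_t$ at $x$, computed in analytic charts, is analytic in $t$ and non-zero at $t=0$. It therefore vanishes for at most countably many $t$. By Fubini's theorem, for almost every $t$ the map $G_t$ is a local diffeomorphism at almost every point, so preimages of null sets are null. We fix $\alpha_0$ such that this holds for all $t\in\mathcal G$.

Let $p\in Z$ have Hessian $H\ne0$. Let $\Pi$ be the orthogonal projector onto the range of $H$, and let $\mu_p$ be the least modulus of a non-zero eigenvalue. In normal coordinates at $p$, we have $Dg(0)=H$, and the derivative of $(x,\xi)\mapsto R_x(\xi)$ at $(0,0)$ is $(I,I)$. By the mean value inequality, there are $\rho>0$ and $T\ge14/\mu_p$ such that

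$$|G_t(x)-G_t(y)+tH(x-y)|\le\tfrac18\mu_pt\,|x-y| \tag{3.7}$$

whenever $t\ge T$ and $|x|,|y|,t|g(x)|,t|g(y)|\le\rho$.

For such points put $v=x-y$ and $v'=G_t(x)-G_t(y)$. If $|\Pi v|\ge|v|/2$, the right side of (3.7) is at most $t|Hv|/4$. Then $|\Pi v'|\ge\frac34t|Hv|$ and $|v'|\le\frac54t|Hv|$, so

$$|\Pi v'|\ge|v'|/2\quad\text{and}\quad|v'|\ge\tfrac38\mu_pt|v|\ge5|v|. \tag{3.8}$$

Fix $t_0\in\mathcal G$ with $t_0\ge T$. Call $(t_1,\dots,t_m)\in\mathcal G^m$ *admissible* if $T\le t_i\le t_{i-1}/\delta$ for all $i$. Writing $t_i=t_{i-1}\delta^{l_i-1}$, we have $l_i\ge0$ and $\sum_il_i\le m+r$, where the integer $r\ge0$ depends only on $t_0$, $T$ and $\delta$. So there are at most $\binom{2m+r}{m}\le2^r4^m$ admissible sequences.

Let $S_m$ be the compact set of points $y_0$ for which, for some admissible sequence, the orbit $y_{i+1}=G_{t_i}(y_i)$ satisfies

$$|y_i|\le\rho,\qquad t_i|g(y_i)|\le\rho\qquad(0\le i\le m).$$

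Consider a line parallel to a fixed non-zero vector in the range of $H$. By (3.8), two points of $S_m$ on this line that share an admissible sequence are within distance $2\rho\,5^{-m}$. Hence the line meets $S_m$ in a set of measure at most $2^{r+1}\rho\,(4/5)^m$. By Fubini's theorem, $S(p,t_0)=\bigcap_mS_m$ is null.

Countably many of the open balls $\{|x|<\rho\}$ cover all critical points with non-zero Hessian. Let $S$ be the union of the sets $S(p,t_0)$ over their centers $p$ and all permitted $t_0$. Then $S$ is null. It contains every critical point with non-zero Hessian, since these points are fixed by all the maps $G_t$. By (2.2), it also contains an iterate of every run that satisfies **B1**, converges to such a point and has $\tau_k\to\infty$. We take for $\mathcal N$ the union of $S$ and its preimages under all finite compositions of the maps $G_t$, $t\in\mathcal G$. □

Inequality (3.4) also applies to terms that depend on the history of the run, such as those of Zhang and Hager [8] and of Grippo, Lampariello and Lucidi [13].

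**Corollary 1.** *Suppose that **B1–B3** hold and that the run converges to a Morse–Bott local minimizer with value $F_*$. Put $\sigma=\delta^2P^2/5$.*

*(a) If $\{\nu_k\}$ is positive and non-increasing, then $\liminf_k(F(x_k)-F_*)/\nu_k\ge\delta^2P^2/4$.*

*(b) If $F(x_k)+\nu_k=\frac1{k+1}\sum_{i=0}^kF(x_i)$, then $K(\varepsilon)=\Omega(\varepsilon^{-2/(1-\sigma)})$.*

*(c) If $F(x_k)+\nu_k=\max_{0\le i\le\min\{k,N\}}F(x_{k-i})$, then*

$$K(\varepsilon)\ge\frac{2(N+1)}{\log(1/\sigma)}\log\frac1\varepsilon-\mathcal O(1).$$

*Proof.* Put $e_k=F(x_k)-F_*$ and $r_k=e_k+\nu_k$. Lemma 3 and Theorem 1 give

$$e_k\ge(P^2-o(1))\max\{e_{j(k)},\delta^2\nu_{j(k)}/4\}\ge\Big(\frac{\delta^2P^2}{4+\delta^2}-o(1)\Big)r_{j(k)}.$$

The first inequality proves (a). In (b) and (c), the sequence $\{r_k\}$ is non-increasing by (2.1). Hence, for large $k$,

$$e_k\ge\sigma r_{k-1}>0\quad\text{and}\quad\|g_k\|^2\ge\mu e_k.$$

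In (b) we have $(k+1)r_k=kr_{k-1}+e_k\ge(k+\sigma)r_{k-1}$, so $r_k=\Omega(k^{\sigma-1})$. In (c) we have $r_{k+N}\ge e_k\ge\sigma r_{k-1}$, so $r_k=\Omega(\sigma^{k/(N+1)})$. The same lower bounds hold for $\|g_k\|^2$. Since no $g_k$ vanishes, the claims follow. □

**Remark 1.** Case (b) is the Zhang–Hager rule with $\eta_k\equiv1$, a choice permitted in [3, Section 2]. The $\mathcal O(\varepsilon^{-2})$ bound therefore does not extend to this choice. In fact, it fails for every infinite non-resonant run on every strongly convex $C^2$ cost on $\mathbb R^n$, with $R_x(\xi)=x+\xi$. Such a run stays in a sublevel set and satisfies $r_k-r_{k+1}\ge\kappa\|g_k\|^2/(k+2)$, with $F_*=\min F$. Thus $\sum_ke_k/(k+2)<\infty$, and Kronecker's lemma gives $r_k\to0$. So the run converges to the minimizer and satisfies **B1**.

## 4. Global convergence

We now replace the assumptions on the run by assumptions on the problem.

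- **B4**: [Critical set]. The set $Z$ is compact. Each of its points has non-zero Hessian and is isolated or Morse–Bott. The non-zero eigenvalues of these Hessians form a finite set $\Lambda$.
- **B5**: [No jumps]. Let $p,q\in Z$ satisfy $F(p)=F(q)$. If $y_i\to p$ and $R_{y_i}(\xi_i)\to q$, where $\xi_i=-t_i\nabla_MF(y_i)$, $t_i>0$ and $\|\xi_i\|\le\varphi$, then $\|\xi_i\|\to0$.

Assumption **B4** holds for all Morse functions on compact manifolds. It also allows symmetries. An example is $\operatorname{tr}(X^\top AX)$ on the Stiefel manifold of $n\times d$ frames, where $d<n$ and $A$ is symmetric with simple eigenvalues. Its critical set consists of finitely many Morse–Bott orbits of the isometric action of $O(d)$.

**Remark 2.** Assumption **B4** implies **B5** when $\varphi$ is small enough. Indeed, a failure of **B5** gives a limit $\xi$ with $0<\|\xi\|\le\varphi$ and $R_p(\xi)\in Z$. For small $\varphi$ this is impossible at each of the finitely many isolated points. At a Morse–Bott point, (2.4) places $\xi$ in the range of the Hessian. Then $\|\nabla_MF(R_p(\xi))\|\ge\mu\|\xi\|/2$ for small $\varphi$, uniformly in $p$, which is again a contradiction.

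The following lemma does not require summable terms.

**Lemma 4.** *Suppose that **B4** holds and $\nu_k\to0$. Along every infinite bounded run, $F(x_k)$ converges and $g_k\to0$. If **B5** also holds, the run satisfies **B1–B2**.*

*Proof.* By **B4**, there are finitely many critical values. If $F(x_k)$ does not converge, choose an interval $[s,s']$ free of critical values with

$$\liminf_kF(x_k)<s<s'<\limsup_kF(x_k).$$

By compactness, $\|g_k\|\ge\gamma>0$ whenever $F(x_k)\in[s,s']$. Once $\nu_k<\min\{s'-s,\kappa\gamma^2\}$, inequality (2.3) shows that $F(x_k)\le s'$ implies $F(x_{k+1})\le s'$. This is a contradiction. Hence $F(x_k)$ converges, and (2.3) gives $g_k\to0$.

Applying **B5** to subsequences along which both $x_k$ and $x_{k+1}$ converge, we obtain $\tau_k\|g_k\|\to0$. Assumption **B2** follows from **B4**. □

The next theorem is the main global result. When $M$ is compact, all runs are bounded.

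**Theorem 3.** *Suppose that **B4–B5** hold and that $\{\nu_k\}$ is positive, non-increasing and tends to zero.*

*(a) If all critical points are Morse–Bott and **B3** holds, every infinite bounded run satisfies (3.5). If also $\nu_{k+1}/\nu_k\to1$, then*

$$\|g_k\|^2=\Theta(\nu_k).$$

*(b) Let $M$ and $R$ be real analytic, without the Morse–Bott restriction in (a). For almost every $\alpha_0$, every bounded run that starts outside a null set is infinite and satisfies (3.5).*

*Proof.* The lower bound in (a) follows from Lemmas 3 and 4 and Theorem 1.

For the upper bound, put $e_k=F(x_k)-F_*$. Lemma 3 and (3.1) give $|e_k|=\mathcal O(\|g_k\|^2)$. By (2.3), there is $\beta\in(0,1)$ such that, for large $k$,

$$e_{k+1}\le e_k-\beta|e_k|+\nu_k. \tag{4.1}$$

The positive parts thus satisfy $e_{k+1}^+\le(1-\beta)e_k^++\nu_k$. Dividing by $\nu_{k+1}$, we conclude that $e_k^+=\mathcal O(\nu_k)$.

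If $e_k<-\nu_k/\beta$ for some large $k$, then (4.1) gives $e_{k+1}<e_k<-\nu_{k+1}/\beta$. By induction the sequence would be negative and decreasing from then on, contradicting $e_k\to0$. Therefore $|e_k|=\mathcal O(\nu_k)$, and (2.3) gives $\|g_k\|^2=\mathcal O(\nu_k)$.

For (b), take $\alpha_0$ satisfying **B3** and the conclusion of Theorem 2, and let $x_0\notin\mathcal N$. The run is infinite by Theorem 2(a), and satisfies **B1–B2** by Lemma 4. Its set of accumulation points is connected. So either it converges to an isolated critical point, or all its accumulation points are Morse–Bott. Theorem 2(b) in the first case, and Lemma 3 in the second, give $\liminf_k\tau_k<\infty$. Theorem 1 now applies. □

We translate this theorem into iteration counts.

**Corollary 2.** *Consider a run covered by either part of Theorem 3.*

*(a) If $\nu_k=V(k+1)^{-a}$ with $V,a>0$, then $K(\varepsilon)=\Omega(\varepsilon^{-2/a})$. If $a\le1$, or if all critical points are Morse–Bott, then $K(\varepsilon)=\Theta(\varepsilon^{-2/a})$.*

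*(b) For the summable terms $\nu_k=1/((k+2)\log^2(k+2))$, we have $K(\varepsilon)=\Omega(\varepsilon^{-2}/\log^2(1/\varepsilon))$.*

*Proof.* Since no $g_k$ vanishes, (3.5) gives $\|g_k\|^2\ge c\nu_k$ for all $k$, with some $c>0$. Both lower bounds follow. The Morse–Bott upper bound follows from Theorem 3(a). For $a\le1$, sum (2.3) over $n\le k<2n$. As $F$ is bounded along the run,

$$\kappa n\min_{n\le k<2n}\|g_k\|^2\le\mathcal O(1)+Vn^{1-a}=\mathcal O(n^{1-a}),$$

which gives the upper bound. □

Thus the exponent $2$ in Corollary 1 of [3] cannot be lowered on any of these problems. For the harmonic terms in Corollary 2 of [3], the exact order on them is $\varepsilon^{-2}$.

The slow convergence comes from the factor $1/\delta$ in Step 4. Let Algorithm 1′ be Algorithm 1 with $\alpha_{k+1}=\tau_k$, which is the update used near critical points in [12]. It still satisfies (2.3), the inequality behind the worst-case bounds.

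**Theorem 4.** *Suppose that **B4** holds, that all critical points are Morse–Bott, and that $2/\lambda\notin\mathcal G$ for all $\lambda\in\Lambda$. For any $\nu_k\to0$, every bounded run of Algorithm 1′ has $K(\varepsilon)=\mathcal O(\log(1/\varepsilon))$.*

*Proof.* We may assume that the run is infinite. Its step-sizes lie in $\mathcal G$, are non-increasing and are at least $\underline\tau$, so they eventually equal a constant $\tau$. The proofs of (3.2), of the first estimate in Lemma 3 and of the first assertion of Lemma 4 apply unchanged. In particular $g_k\to0$, assumptions **B1–B2** hold, and $u_k^0=o(\|g_k\|)$.

No $\lambda\in\Lambda$ has $|1-\tau\lambda|=1$. Let $a_k$ be the sum of the $u_k^\lambda$ with $|1-\tau\lambda|<1$, and $b_k$ the sum of those with $|1-\tau\lambda|>1$. Then $a_k+b_k=\Theta(\|g_k\|)$, and (3.2) gives constants $q<1<Q$ with

$$a_{k+1}\le qa_k+o(a_k+b_k),\qquad b_{k+1}\ge Qb_k-o(a_k+b_k).$$

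If $b_k\ge a_k$ for some large $k$, then $b_k>0$ and $b_{k+1}\ge b_k\ge a_{k+1}$. By induction this contradicts $g_k\to0$. Hence eventually $b_k<a_k$ and $a_{k+1}\le(q+o(1))a_k$, so $\|g_k\|$ decays geometrically. □

For fixed parameters, the hypotheses of both theorems hold for generic costs.

**Corollary 3.** *Let $M$ be compact, let $\varphi<\infty$, and let each $R_x$ be injective on the closed ball of radius $\varphi$. Fix $\alpha_0$, $\delta$ and $c_1$. There is an open and dense set of costs in $C^2(M)$ with the following property. For $\nu_k=V(k+1)^{-a}$ and any $V,a>0$, every infinite run of Algorithm 1 has $K(\varepsilon)=\Theta(\varepsilon^{-2/a})$, while every run of Algorithm 1′ has $K(\varepsilon)=\mathcal O(\log(1/\varepsilon))$.*

*Proof.* The Morse functions whose critical points have pairwise distinct values form an open and dense set [14]. Within it, require $1/\lambda,2/\lambda\notin\mathcal G$ for all $\lambda\in\Lambda$. This condition is open, and it can be achieved by multiplying $F$ by a constant arbitrarily close to one. In **B5** we must have $q=p$, and injectivity forces every limit of the $\xi_i$ to vanish. Hence Theorem 3(a), Corollary 2 and Theorem 4 apply. □

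We close with three examples. They show that the lower bound can fail without non-resonance, without **B5**, and without a non-zero Hessian. In all of them $R_x(\xi)=x+\xi$ and $\nu_k=(k+1)^{-a}$ with $a>0$.

**Example 1** (Resonance). Let $M=\mathbb R/2\pi\mathbb Z$ and $F(x)=\frac12\sin^2x$, which is a Rayleigh quotient on the circle. Take $\alpha_0=\varphi=1$, $\delta<1/2$ and $c_1\le1/2$. Then **B4–B5** hold with $\Lambda=\{-1,1\}$. The unit step is always accepted, so $\tau_k\ge1$.

All but countably many starting points give infinite runs, since the maps $G_t$ have finite fibers. These runs converge, by Lemma 4. By (3.2), $|g_k|$ would eventually increase if the limit were a maximizer, or if $\tau_k\ge1/\delta>2$ for all large $k$. So the limit has Hessian $1$ and $\tau_k=1$ infinitely often. At those iterations $g_{k+1}=o(|g_k|)$. The upper bound in Theorem 3(a) did not use **B3**, and hence $\liminf_kg_k^2/\nu_k=0$.

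**Example 2** (Jumps). Keep the same $M$ and $F$, and let $\varphi=\infty$, $\alpha_0\ge5\pi/2$ and $t_k=\alpha_0\delta^{-k}$. The map $v\mapsto v+\pi-t_kF'(v)$ sends $0$ to $\pi$ and $\pi/4$ to a non-positive number, so the image of $J=[0,\pi/4]$ contains $J$. By compactness there is a sequence $v_k\in J$ with

$$v_{k+1}=v_k+\pi-t_kF'(v_k).$$

The points $x_k=v_k-k\pi$ satisfy $x_{k+1}=x_k-t_kg_k$ and $3\pi/4\le t_kg_k\le5\pi/4$. Since $F\le(F')^2$ on $J$, we have

$$F(x_{k+1})+c_1t_kg_k^2\le32/t_k.$$

For every sufficiently large $\alpha_0$, the right side is at most $\nu_k$ for all $k$. Then $\{x_k\}$ is an infinite run of Algorithm 1 with $g_k=\mathcal O(\delta^k)$. It alternates between neighborhoods of the two minimizers forever.

**Example 3** (Vanishing Hessian). Let $M=\mathbb R$, $F(x)=x^4/4$, $\varphi=\infty$, $\delta=1/2$ and $c_1\le1/4$. Put $y_k=\alpha_kx_k^2$. If $0<y_k<1$, then $(1-y_k)^4\le1-4c_1y_k$. So the first trial is accepted, and $y_{k+1}=2y_k(1-y_k)^2\in(0,1)$. Consequently $0<x_k^2<2^{-k}/\alpha_0$ whenever $0<\alpha_0x_0^2<1$, and the convergence is linear on an open set of starting points. The benefit of geometrically growing steps at flat minimizers was observed in [15].

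## 5. Conclusions

For the steepest descent version of the algorithm in [3], the relaxation sequence bounds the gradient from below. Under the assumptions of Theorem 3, the squared gradient norm never falls below a fixed multiple of $\nu_k$. For Morse–Bott costs with $\nu_{k+1}/\nu_k\to1$, it is exactly of that order.

The worst-case exponents $2/a$ for $\nu_k=V(k+1)^{-a}$ with $a<1$, and $2$ for the class of summable terms, therefore cannot be improved by assuming more smoothness or non-degenerate minimizers. On generic problems an exponential improvement is available by changing the algorithm: it is enough to stop enlarging the trial step.
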